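# Complex Spacing Ratios of Independent Levels: One Angular Moment Determines Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sá, Ribeiro, and Prosen showed that the complex spacing ratio $z=re^{i\theta}$ of independent, uniformly distributed levels is asymptotically flat in the unit disk. We determine exactly when this law holds for $N$ independent levels with an arbitrary common atomless distribution, which may be singular and may depend on $N$. First, we show that all angular moments $\langle\cos m\theta\rangle$ are nonnegative at every $N\ge3$, the sign opposite to that of the Ginibre bulk. Second, we prove that the ratio distribution becomes flat if and only if $\langle\cos2\theta\rangle\to0$. More precisely, for fixed $k$ and $N\ge\max(4,k+1)$, the directions and distance ratios of the $k$ nearest neighbors are within Wasserstein distance $C\langle\cos2\theta\rangle^{c}$ of their Poisson law. The constants $C,c>0$ depend neither on $N$ nor on the level distribution. The analogous bound holds in every dimension $d\ge2$. Neither of the customary signatures, $\langle r\rangle$ and $\langle\cos\theta\rangle$, determines flatness by itself.

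## I. INTRODUCTION

Regular and chaotic dissipative systems are commonly distinguished by comparing their complex spectra with two references: uncorrelated levels and the Ginibre ensemble [1]. To make the comparison without unfolding, Sá, Ribeiro, and Prosen [2] introduced the complex spacing ratio
$$
z=re^{i\theta}=\frac{\lambda^{\rm NN}-\lambda}{\lambda^{\rm NNN}-\lambda},
$$
formed from a level and its nearest (NN) and next-to-nearest (NNN) neighbors. It is now a standard diagnostic [3]. Their exact large-$N$ result concerns independent levels spread uniformly over a large ball in $\mathbb R^d$. There the ratio is flat in the unit ball, and the ratios of higher neighbor distances have explicit laws.

Subsequent analytical work has concentrated on random matrices. Dusa and Wettig [4] found a rapidly converging approximation for the Ginibre class, which Akemann *et al.* [5] identified with an ensemble conditioned at the origin. Kawabata [6] obtained exact finite-size formulas that also cover other symmetry classes.

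For independent levels, the laws of large numbers of Penrose and Yukich [7] extend flatness to every fixed Lebesgue density, and they have analogues on manifolds. Angles between neighbors are also used to estimate dimension, assuming that the data are locally close to uniform on a manifold [8,9].

These results leave two questions open. First, they assume a regular level distribution, whereas a spectrum may lie on a fractal, form clusters, or occupy a band that narrows with $N$. Independent levels can then fail to be flat, as observed numerically for narrow bands [10]. Which features of the ratio follow from independence alone? Second, the results give only sufficient conditions. When exactly does the flat law hold?

In this paper we treat independent levels with any common atomless distribution. We show that independence fixes the sign of every angular moment. We then show that one angular moment controls the distance from the flat law, uniformly in the distribution and in $N$. To our knowledge, no converse or stability estimate of this kind was previously available.

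The proofs adapt several existing ideas.

- Conditional independence of neighbors is due to Kaufmann and Reiss [11], and the positivity of mean squared inner products underlies the Welch bound [12].
- Our balanced measures are an even-kernel analogue of the symmetric measures of Mattila and Preiss [13].
- Gaussian convolution was used to show analyticity of a support by Kirchheim and Preiss [14].
- Lemma B2 adapts the tree counting of Benjamini and Schramm [15].

Section II states the results. Section III derives an exact formula for angular moments and outlines the main proof. Section IV gives applications, and Sec. V concludes. The main proof occupies Appendices A–C.

## II. OVERVIEW AND MAIN RESULTS

Let $\lambda_1,\dots,\lambda_N$ be independent with a common atomless Borel distribution $\mu$ on $\mathbb R^d$, where $d\ge2$. Complex spectra correspond to $d=2$.

Order the other levels by their distance from $\lambda_1$, breaking any ties with independent uniform marks. Write the displacement to the $j$th neighbor as $s_ju_j$, with $s_j>0$ and $|u_j|=1$. The *shape* of the first $k$ neighbors is
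$$
S_k=(u_1,\dots,u_k;\,r_1,\dots,r_{k-1}),\qquad r_j=s_j/s_{j+1}.
$$
Put $\cos\theta=u_1\cdot u_2$. In the plane, $z=r_1u_1\bar u_2$. Brackets denote expectation, which by symmetry equals the expected average over all $N$ reference levels.

Let $\pi_k$ be the law of $S_k$ for a homogeneous Poisson process. Its components are independent, each $u_j$ is uniform on the sphere, and $\mathbb P(r_j\le r)=r^{jd}$. This law contains both the flat law and the higher-neighbor ratio laws of Ref. [2].

Define the *anisotropy*
$$
a=a(\mu,N)=\langle\cos^2\theta\rangle-\frac1d .
$$
In the plane, $a=\frac12\langle\cos2\theta\rangle$.

**Theorem 1 (sign).** *For every atomless $\mu$ and every $N\ge3$, we have $a\ge0$. If $d=2$, then $\langle\cos m\theta\rangle\ge0$ for every integer $m$.*

Our main result says that near equality in $a\ge0$ forces the whole Poisson law. Let $W$ be the Wasserstein-1 distance for the Euclidean metric on shapes.

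**Theorem 2 (rigidity).** *For every $d\ge2$ there is $c_d\in(0,1]$, and for every $k\ge2$ there is $C_{d,k}<\infty$, such that*
$$
\frac a3\ \le\ W\big(\operatorname{Law}(S_k),\pi_k\big)\ \le\ C_{d,k}\,a^{c_d}\tag{1}
$$
*for every atomless $\mu$ on $\mathbb R^d$ and every $N\ge\max(4,k+1)$.*

The number $a$ involves only the angle between two neighbors. Nevertheless, it controls the radial law and the joint law of any fixed number of neighbors. Because (1) is uniform, the distribution may vary with $N$ or be random.

**Corollary 3 (criterion for flatness).** *For each $N$, let $\mu_N$ be a possibly random atomless distribution on $\mathbb C$. Given $\mu_N$, let the $N$ levels be independent with that law. As $N\to\infty$, the following are equivalent:*

1. *$\langle\cos2\theta\rangle\to0$.*
2. *The law of $z$ converges weakly to the flat law on the unit disk.*
3. *The law of $S_k$ converges weakly to $\pi_k$ for every $k\ge2$.*
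4. *The empirical distribution of the $N$ ratios of a single spectrum converges weakly, in probability, to the flat law.*

Section IV C shows that neither $\langle\cos\theta\rangle\to0$ nor $\langle r\rangle\to2/3$ can replace the first condition. It also shows that $c_2\le1/2$ is necessary in (1).

## III. ANALYTICAL RESULTS: AN EXACT FORMULA FOR ANGULAR MOMENTS

Balls $B(x,\rho)$ are open. Put $n=N-1$ and $M=n\mu$. For $0<t<n$, let
$$
R_t(x)=\sup\{\rho:\ M(B(x,\rho))\le t\}.
$$
This function of $x$ is positive, finite, and 1-Lipschitz. The open ball of radius $R_t(x)$ about $x$ has mass at most $t$, and the closed ball has mass at least $t$.

Let $M_{x,t}$ be the restriction of $M$ to the open ball, plus the fraction of $M$ on its boundary that makes the total mass $t$. Set $M_{x,0}=0$ and $M_{x,n}=M$. These measures increase with $t$, and
$$
M_{x,t}=M|_{B(x,\rho)}\quad\text{whenever }t=M(B(x,\rho)).\tag{2}
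$$

*Proof of Theorem 1.* Condition on $\lambda_1=x$. To a level $y$ with uniform mark $U\in[0,1]$, assign the rank
$$
\tau=M(B(x,|y-x|))+U\,M(\partial B(x,|y-x|)).
$$
The law of $y$ restricted to $\{\tau\le t\}$ is $M_{x,t}/n$. The $n$ ranks are therefore independent and uniform on $[0,n]$, and they order the neighbors correctly.

For $n\ge3$, the third smallest rank has density $t^2w_n(t)$, where
$$
w_n(t)=\frac{(n-1)(n-2)}{2n^2}\Big(1-\frac tn\Big)^{n-3}.
$$
Given that this rank is $t$, the first two neighbors, listed in random order, are independent with law $M_{x,t}/t$. Hence, for every bounded Borel map $F$ from the sphere to a Euclidean space,
$$
\langle F(u_1)\cdot F(u_2)\rangle=\int d\mu(x)\int_0^n w_n(t)\left|\int F\Big(\frac{y-x}{|y-x|}\Big)\,dM_{x,t}(y)\right|^2dt\ \ge0.\tag{3}
$$
For $n=2$, the two neighbors in random order are independent with law $\mu$, which gives the same positivity.

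In the plane, take $F(e^{i\phi})=(\cos m\phi,\sin m\phi)$. In any dimension, take $F=\Omega$, where
$$
\Omega(v)=\frac{vv^{\mathsf T}}{|v|^2}-\frac Id,\qquad \Omega(0)=0 .
$$
With the Hilbert–Schmidt product, $\Omega(u_1)\cdot\Omega(u_2)=\cos^2\theta-1/d$. ∎

Formula (3) also starts the proof of Theorem 2. Define
$$
A(x,t)=\int\Omega(y-x)\,dM_{x,t}(y),\qquad G=\{x:\ |A(x,t)|\le\varepsilon\text{ for all }t\le1\}.\tag{4}
$$
Since $|\Omega|\le1$, the function $A(x,\cdot)$ is 1-Lipschitz, and it vanishes at zero. Thus $x\notin G$ implies $\int_0^1|A(x,t)|^2dt\ge\varepsilon^3/3$. For $n\ge3$ and $t\le1$, we have $w_n(t)\ge1/(9e)>1/25$. Consequently,
$$
a\le\varepsilon^5\quad\Longrightarrow\quad\mu(G^c)\le75\,\varepsilon^2.\tag{5}
$$

The difficulty is that (5) constrains only centers that are typical for $\mu$, and the local scale $R_1(x)$ may vary greatly. We proceed in three steps.

- Appendix A shows that approximate isotropy about most points of a measure makes it locally close to a density $\alpha+b\cdot y+\gamma|y|^2$.
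- Appendix B shows that, around most levels, this polynomial is nonzero and describes $M$ over many spacings. It follows that the density is nearly constant around most levels.
- Appendix C couples the neighbors of such a level to a Poisson process.

## IV. APPLICATIONS

### A. Single spectra and random level distributions

*Proof of Corollary 3.* Apply Theorem 2 conditionally on $\mu_N$. Since $a(\mu_N,N)\ge0$, Jensen's inequality shows that statement 1 implies statement 3. Statement 3 implies statement 2 because $z=r_1u_1\bar u_2$. Statement 2 implies statement 1 because $\cos(2\arg z)$ is bounded and continuous away from zero. Taking expectations shows that statement 4 implies statement 2.

It remains to deduce statement 4 from statement 1. Distinct circles meet in at most two points, so only countably many circles have positive $\mu_N$-mass. Distance ties therefore have probability zero.

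A level is the NN or NNN of at most two levels in each $60^\circ$ sector around it, and hence of at most twelve in total. Resampling one level thus changes at most 25 ratios. For a fixed Lipschitz function $g$ on the disk, the Efron–Stein inequality bounds the conditional variance of $N^{-1}\sum_i g(z_i)$ by $C_g/N$. By (1), its conditional mean is within $C_g\,a(\mu_N,N)^{c_2}$ of the flat average. Both errors tend to zero in probability. ∎

### B. Separation from the Ginibre ensemble

For the $N\times N$ complex Ginibre ensemble with the reference level conditioned at the origin, the ratio density is [6, Eq. (40)]
$$
\frac1\pi\sum_{1\le i<j\le N-1}\frac{|z^i-z^j|^2}{i!\,j!}\int_0^\infty t^{i+j+1}e^{-(1+r^2)t}\prod_{\substack{1\le l\le N-1\\ l\ne i,j}}Q_l(t)\,dt,
$$
where $Q_l(t)=e^{-t}\sum_{p=0}^lt^p/p!$.

For $m\ge1$, only pairs with $j-i=m$ contribute to $\langle\cos m\theta\rangle$, and each contributes negatively. Keeping the pair $(1,m+1)$ gives, for all $N\ge m+2$,
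$$
-\langle\cos m\theta\rangle_{\rm Gin}\ge\gamma_m:=\frac2{(m+1)!}\int_0^1\!\!\int_0^\infty (rt)^{m+3}e^{-(1+r^2)t}\prod_{l\ge1}Q_l(t)\,dt\,dr .
$$
Here $\gamma_m>0$, because $\sum_l(1-Q_l(t))\le t$.

By Theorem 1, this Ginibre law is at total variation distance at least $\gamma_1/2$ from the ratio law of every model in Corollary 3, at every size $N\ge3$. No choice of atomless level distribution lets independent levels imitate it.

### C. The customary signatures and the exponent

*The first harmonic.* Let $\mu$ be uniform on $[0,1]\subset\mathbb C$. For $F(u)=u$, the inner integral in (3) vanishes unless $x$ is within $t/n$ of an endpoint. Thus $\langle\cos\theta\rangle=O(1/N)$, although $z$ is always real.

*The mean modulus.* Take $\lambda=e^{-T\xi}$, with $\xi$ uniform on $[0,1]$. At fixed $N$, the mean $\langle r\rangle$ is continuous in $T>0$. As $T\to0$, it tends to its value for a uniform segment, which approaches $1/2$ for large $N$ [2]. As $T\to\infty$, we have $r\to1$ for all but the two smallest levels.

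Every value in $(1/2,1)$ is therefore attained by independent real levels once $N$ is large. This includes the flat value $2/3$ and the Ginibre value of about $0.74$.

*The exponent.* Let $M$ have density $f(x)=1+\frac12\cos\kappa x_1$ on a square of total mass $n$, and let $n\to\infty$ at fixed small $\kappa$. Formula (3) converges to an $f$-weighted average over one period, with $w_n(t)$ replaced by $e^{-t}/2$ and with $R_t\asymp\sqrt t$.

By Taylor's formula, the inner integral is $\frac\pi3R_t^3\nabla f(x)+O(\kappa^2R_t^4)$ for the first harmonic and $O(\kappa^2R_t^4)$ for the second. In the limit, $\langle\cos\theta\rangle\ge c\kappa^2$ and $a\le C\kappa^4$. Since $\langle\cos\theta\rangle\le2W$, the exponent in (1) cannot exceed $1/2$ in the plane.

## V. CONCLUSIONS AND OUTLOOK

For independent levels with a common atomless law, the flat distribution is characterized by asymptotic equality in $\langle\cos2\theta\rangle\ge0$. This characterization is stable, with a power-law error that is uniform in the distribution and the number of levels. It makes $\langle\cos2\theta\rangle$ a natural addition to the signatures of Ref. [2].

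The criterion assumes independence, possibly conditional, and uses the average over the whole spectrum. We do not claim that it implies flatness for general correlated levels. Our exponent is small, and our prefactor comes from a compactness argument. The optimal exponent remains open, as does the question of whether $\langle r\rangle$ and $\langle\cos\theta\rangle$ together determine flatness.

## APPENDIX A: BALANCED MEASURES

Constants $c,C>0$ depend only on $d$ and may change from line to line. The parameter $\varepsilon$ is small in terms of $d$, and $\delta=10^{-3}$. We identify a density with its measure.

### 1. Definitions

In this appendix, $M$ is any finite atomless measure. Call it *$\varepsilon$-balanced* on an open set $B$ if there is a Borel set $G$ of *good* points such that $M(B\setminus G)\le\varepsilon$ and
$$
\Big|\int_{B(x,\rho)}\Omega(y-x)\,dM(y)\Big|\le\varepsilon\qquad\text{for }x\in G,\ B(x,\rho)\subset B.
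$$
For such a ball and $\psi\in C^1_c((0,\rho))$, integration in the radius gives
$$
\Big|\int\psi(|y-x|)\,\Omega(y-x)\,dM(y)\Big|\le\varepsilon\|\psi'\|_1.\tag{A1}
$$
A Radon measure is *exactly balanced* if the integral of $\Omega(y-x)$ over $B(x,\rho)$ vanishes for every $x$ in its support and every $\rho>0$.

We repeatedly use the following estimate. Suppose that a measure $\sigma$ of mass $t$ gives mass at least $3t/4$ to $\bar B(p,\rho)$, where $|p-x|\ge2\rho$. Let $e$ be the direction of $p-x$. Then $e^{\mathsf T}\Omega(y-x)e\ge3/4-1/d$ on that ball, and it is at least $-1/d$ everywhere. Hence
$$
\Big|\int\Omega(y-x)\,d\sigma(y)\Big|\ge\Big(\frac9{16}-\frac1d\Big)t\ge\frac t{16}.\tag{A2}
$$

Let $\mathcal Q$ be the space of polynomials $\alpha+b\cdot y+\gamma|y|^2$. Let $\mathcal Tf=\operatorname{Hess}f-(\Delta f/d)I$ be the traceless Hessian. For $i\ne j$ and any $l$,
$$
\partial_i\partial_j\partial_lf=\partial_l(\mathcal Tf)_{ij},\qquad
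\partial_i^3f=\partial_i\big[(\mathcal Tf)_{ii}-(\mathcal Tf)_{jj}\big]+\partial_j(\mathcal Tf)_{ij}.\tag{A3}
$$
In particular, every distribution annihilated by $\mathcal T$ belongs to $\mathcal Q$.

For a ball $B$ of radius $\rho$ and a signed measure $\sigma$, set
$$
\|\sigma\|_B=\sup\Big\{\Big|\int\varphi\,d\sigma\Big|:\ \varphi=0\text{ outside }B,\ \operatorname{Lip}\varphi\le1/\rho\Big\}.
$$
This seminorm is invariant under translations and dilations, and $\|M\|_B\le M(B)$. If $B_1\subset B$ has radius $\rho_1$ and $q\in\mathcal Q$, then
$$
\|\sigma\|_{B_1}\le\frac\rho{\rho_1}\|\sigma\|_B,\qquad
\|q\|_B\asymp\rho^d\sup_B|q|,\qquad
\sup_B|q|\le C\frac{\rho^2}{\rho_1^2}\sup_{B_1}|q|.\tag{A4}
$$
The last two relations follow from equivalence of norms on $\mathcal Q$.

### 2. Limits of balanced measures

**Lemma A1.** *Let $M_j$ be atomless and $\varepsilon_j$-balanced on $B(0,K_j)$, where $\varepsilon_j\to0$ and $K_j\to\infty$. Suppose that $M_j$ converges vaguely to a Radon measure $\nu$. Then $\nu$ is exactly balanced and atomless. If $\nu(B(0,s))$ grows at most polynomially in $s$, then $\nu\in\mathcal Q$.*

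*Proof. Step 1: exact balance.* Every neighborhood of $x\in\operatorname{supp}\nu$ eventually has $M_j$-mass larger than $\varepsilon_j$. Thus there are good points $x_j\to x$. Passing to the limit in (A1) gives
$$
\int\psi(|y-x|)\,\Omega(y-x)\,d\nu(y)=0\qquad\text{for all }\psi\in C_c^1((0,\infty)).
$$
Dominated convergence gives exact balance.

*Step 2: absence of atoms.* Suppose that $\nu(\{p\})=m>0$. Choose $s_j\to0$ so slowly that both $M_j(B(p,s_j))$ and $M_j(B(p,3s_j))$ tend to $m$. Let $\sigma_j$ be $M_j|_{B(p,s_j)}$, normalized to mass one.

Then $\sigma_j$ is $o(1)$-balanced on $\mathbb R^d$, with the good points of $M_j$ in $B(p,s_j)$ as its good points. Indeed, for radii at most $2s_j$, the restriction changes the integral by $o(1)$. Larger radii give the same $\sigma_j$-integral as $2s_j$.

Since $\sigma_j$ is atomless, the radii of balls of mass at least $3/4$ have a positive infimum. Translate and dilate so that $\sigma_j(B(0,1))\ge3/4$, while every ball of radius $1/2$ has mass less than $3/4$. By (A2), there are eventually no good points outside $B(0,2)$. Hence $\sigma_j(B(0,2))\to1$.

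A subsequence converges weakly to a compactly supported probability measure $\sigma$. By the normalization, $\sigma$ is not a point mass. By Step 1, it is exactly balanced.

Let $x$ be an endpoint of a diameter of $\operatorname{supp}\sigma$, of length $\Delta>0$. The set $\operatorname{supp}\sigma\setminus B(x,0.8\Delta)$ has positive mass. Sample two points independently from $\sigma$ conditioned on this set, and let $u,u'$ be their directions from $x$. Since $2(0.8)^2>1$, the law of cosines gives $u\cdot u'>0$. Exact balance gives $\mathbb E\,uu^{\mathsf T}=I/d$, so
$$
\frac1d=\mathbb E(u\cdot u')^2\le\mathbb E(u\cdot u')=|\mathbb Eu|^2\le\frac1d .
$$
Equality forces $u\cdot u'=1$ almost surely, which contradicts $d\ge2$.

*Step 3: classification.* Assume polynomial growth and $\nu\ne0$. The function $g=\nu*e^{-|\cdot|^2}$ is real analytic. Since
$$
\mathcal Te^{-|v|^2}=4|v|^2e^{-|v|^2}\Omega(v),
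$$
exact balance gives $\mathcal Tg=0$ on $\operatorname{supp}\nu$.

Suppose that an entry of $\mathcal Tg$ is not identically zero. By analyticity, one of its derivatives is nonzero at some $x_0\in\operatorname{supp}\nu$. Choose such a derivative, and such a point, with the smallest possible order. A derivative of one order less then vanishes on the support and has nonzero gradient at $x_0$.

Let $e$ be the direction of this gradient. On the support, $e\cdot(y-x_0)=O(|y-x_0|^2)$ as $y\to x_0$. Hence $e^{\mathsf T}\Omega(y-x_0)e\le-1/(2d)$ for support points $y\ne x_0$ near $x_0$. Since $\nu$ is atomless, these points have positive mass, contradicting exact balance.

Thus $\mathcal Tg\equiv0$. The Fourier transform of the Gaussian has no zeros, so the tempered distribution $\mathcal T\nu$ vanishes. By (A3), $\nu\in\mathcal Q$. ∎

### 3. Propagation to smaller scales

Choose $C_0$ such that $\int_{B(0,2)}|q|\le C_0\int_{B(x',1/4)}|q|$ for all $q\in\mathcal Q$ and $|x'|\le1$. Fix $D\ge d+5$ with $2^D>C_0$. Call $B(x,\rho)$ *thick* if its mass $m$ satisfies
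$$
m\ge\rho^D,\qquad M(B(x,s))\le(s/\rho)^Dm\quad\text{for all }s\ge2\rho .
$$

**Lemma A2.** *There is $K_0=K_0(d)\ge2$ with the following property. If $B(x,\rho)$ is thick and $M$ is $(\rho^D/K_0)$-balanced on $B(x,K_0\rho)$, then $B(x',\rho/4)$ is thick for every $x'\in B(x,\rho)$.*

*Proof.* Put $m'=M(B(x',\rho/4))$. We first show that, for a suitable $K_0$,
$$
M(B(x,2\rho))\le2^Dm'.\tag{A5}
$$
Otherwise take counterexamples with $K_0\to\infty$. Map $B(x,\rho)$ to $B(0,1)$ and divide the measure by $m$. By thickness, a subsequence has a vague limit of polynomial growth, and we may assume that the points $x'$ converge.

By Lemma A1, the limit is a nonnegative $q\in\mathcal Q$. It is absolutely continuous, so the masses of the relevant balls converge. Thus $\int_{B(0,1)}q=1$ and $\int_{B(0,2)}q\ge2^D\int_{B(x',1/4)}q$. This contradicts $2^D>C_0$ and proves (A5).

Now $m'\ge2^{-D}m\ge(\rho/4)^D$. For $\rho/2\le s\le\rho$, (A5) gives
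$$
M(B(x',s))\le2^Dm'\le(4s/\rho)^Dm'.
$$
For $s\ge\rho$,
$$
M(B(x',s))\le M(B(x,2s))\le(2s/\rho)^Dm\le(4s/\rho)^Dm'.
$$
Hence $B(x',\rho/4)$ is thick. ∎

### 4. A quantitative local theorem

**Proposition A3.** *There is $c_1\in(0,1)$ such that the following holds for small $\varepsilon$. If $M$ is atomless and $\varepsilon$-balanced on $B(0,1)$, and $M(B(0,1))\le1$, then*
$$
\|M-q\|_{B(0,1-\delta)}\le\varepsilon^{c_1}\qquad\text{for some }q\in\mathcal Q.
$$

*Proof.* Restrict $M$ to $B(0,1)$, and put
$$
B'=B(0,1-\delta),\qquad h=4(K_0\varepsilon)^{1/D},\qquad\ell=h^{1/(2d+18)}.
$$
Fix a smooth radial probability density $\phi$ that is compactly supported in $B(0,1)$ and constant near zero. Let $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$ and $f=M*\phi_\ell$. Then $|\nabla^jf|\le C\ell^{-d-j}$ for $j\le4$.

*Claim. If $x\in B'$ and $f(x)\ge\ell^{7/2}$, then*
$$
|\mathcal Tf|+|\nabla^3f|\le C\ell^5\quad\text{on }\bar B(x,\ell/2).\tag{A6}
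$$

The hypothesis gives $M(B(x,\ell))\ge c\ell^{d+7/2}\ge\ell^{D-1}$. Start from $\rho=\ell$, and replace $\rho$ by some $s\ge2\rho$ whenever this increases $M(B(x,\rho))/\rho^D$. The quotient stays at least $1/\ell$, so $\rho\le\ell^{1/D}$ throughout. The procedure therefore stops, and it stops at a thick ball.

Let $x'\in B(x,\ell)$. Apply Lemma A2 once to move the center to $x'$, and then repeatedly with that center. This is allowed while the radius is at least $h$. Indeed, $\varepsilon\le h^D/K_0$, and the enlarged balls lie in $B(0,1)$ when $\varepsilon$ is small.

We reach a thick ball about $x'$ with radius in $[h/4,h)$. Its mass is at least $K_0\varepsilon>\varepsilon$, so it contains a good point. Thus every point of $B(x,\ell)$ is within $h$ of a good point.

Since $\phi$ is radial, $\mathcal T\phi(v)=\psi(|v|)\Omega(v)$ for some $\psi\in C_c^\infty((0,1))$. By (A1), $|\mathcal Tf|\le C\varepsilon\ell^{-d-2}$ at the good points just found. It follows that
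$$
|\mathcal Tf|\le Ch\ell^{-d-3}\quad\text{on }B(x,\ell).
$$
A difference quotient with step $\sqrt h=\ell^{d+9}$, together with the bound on $\nabla^4f$, gives
$$
|\nabla\mathcal Tf|\le C\sqrt h\,\ell^{-d-4}=C\ell^5\quad\text{on }\bar B(x,\ell/2).
$$
By (A3), this proves the claim.

If $f<\ell$ throughout $B'$, take $q=0$. Otherwise choose $x_0\in B'$ with $f(x_0)\ge\ell$. Let $q\in\mathcal Q$ be the second-order Taylor polynomial of $f$ at $x_0$, with the traceless part of the Hessian removed.

Consider a segment $x_0+se$ in $B'$, where $|e|=1$. By the claim, the bound in (A6) holds for $0\le s\le\ell/4$. Suppose that it holds for $0\le s\le s_0$, where $\ell/4\le s_0\le2$. Taylor's formula gives $|f-q|\le C\ell^5$ on this part of the segment.

A quadratic in $s$ that is at least $\ell$ at zero has modulus at least $c\ell^3$ somewhere in $[s_0-\ell/4,s_0]$. At that point, $f=|f|\ge\ell^{7/2}$. The claim extends the bound, with the same constant, up to $s_0+\ell/4$. By induction it holds on the whole segment.

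In both cases, $|f-q|\le\ell$ on $B'$. Also $\|M-f\|_{B'}\le C\ell$, since convolution moves mass by at most $\ell$. The result follows with any positive $c_1<1/((2d+18)D)$. ∎

## APPENDIX B: FROM BALANCE TO CONSTANT DENSITY

Return to $M=n\mu$, with $n\ge3$ and $a\le\varepsilon^5$. Let $G$ be as in (4), and put $R=R_1$ and $\eta=\varepsilon^{c_1/2}$. By (2), $M$ is $\varepsilon$-balanced on every ball $B$ with $M(B)\le1$ and $M(B\setminus G)\le\varepsilon$.

We also use two large parameters,
$$
K=\varepsilon^{-\beta},\qquad L=K^{20d+20}.
$$
We choose $\beta=\beta(d)>0$ so small that $L^C\sqrt\eta\le1/L$ for each of the finitely many exponents $C$ below. None of those exponents depends on $\beta$.

### 1. Regular points

Call $y$ *void* if $M(B(y,R(y)/2))<\sqrt\eta$. Call $y$ *regular* if some $q_y\in\mathcal Q$ satisfies
$$
\|M-q_y\|_{B(y,(1-2\delta)R(y))}\le\eta,\qquad c_*\le R(y)^d\sup_{B(y,R(y))}|q_y|\le C_*.\tag{B1}
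$$
The constants $c_*,C_*>0$ are supplied by the next lemma.

**Lemma B1.** *If $y\in\mathbb R^d$ is not void and $M(B(y,(1-\delta)R(y))\setminus G)\le\varepsilon$, then $y$ is regular.*

*Proof.* Use coordinates with $y=0$ and $R(y)=1$. Proposition A3, applied to $B(0,1-\delta)$, gives $q$ satisfying the first part of (B1). Put $H=\sup_{B(0,1)}|q|$. By (A4) and a Lipschitz cutoff,
$$
M(B(0,1-3\delta))\le C(H+\eta),\qquad M(B)\ge cH-C\eta\tag{B2}
$$
for every ball $B\subset B(0,1-2\delta)$ of radius $\delta$. Thus $H\le C$. Since $0$ is not void, $H\ge c\sqrt\eta$. Every such ball $B$ therefore has mass greater than $\varepsilon$ and meets $G$.

The closed unit ball has mass at least one. Hence $M(B(p,\delta))\ge t_0$ for some $|p|\le1$, where $t_0=t_0(d)\in(0,1)$.

Suppose that $M(B(0,1-3\delta))<t_0/4$. Then $|p|>1-4\delta$. Put $e=p/|p|$ and choose $x\in G\cap B(e/2,\delta)$. We have
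$$
B(p,\delta)\subset B(x,\tfrac12+6\delta)\subset B(e/2,\tfrac12+7\delta).
$$
By (2), the measure $M_{x,t_0}$ is carried by the last ball. A point $w$ of that ball with $|w|\ge1-3\delta$ satisfies
$$
|w-e|^2=2|w-e/2|^2+\tfrac12-|w|^2\le21\delta<(0.15)^2 .
$$
Thus at least three quarters of $M_{x,t_0}$ lies in $B(e,0.15)$, while $|x-e|>0.49$. By (A2), $|A(x,t_0)|\ge t_0/16>\varepsilon$, contradicting $x\in G$.

Therefore $M(B(0,1-3\delta))\ge t_0/4$, and (B2) gives $H\ge c$. ∎

### 2. Void points are rare

**Lemma B2.** *The void points of $G$ have $\mu$-measure at most $C\sqrt\eta$.*

*Proof.* Use the $3^d$ shifted dyadic grids
$$
\big\{2^{-j}\big([0,1)^d+m+(-1)^j\alpha\big):\ j\in\mathbb Z,\ m\in\mathbb Z^d\big\},\qquad\alpha\in\{0,\tfrac13,\tfrac23\}^d .
$$
Each grid is nested. Every closed ball of radius $\rho$ lies in a cube of side at most $12\rho$ from one of them. To see this, take $2^{-j}\in(6\rho,12\rho]$ and choose the shift separately in each coordinate.

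Let $x\in G$ be void, and take such a cube containing $\bar B(x,R(x))$. Divide it into dyadic subcubes with diameter in $(R(x)/20,R(x)/10]$. There are at most $C_1=C_1(d)$ of them. Call any grid cube *heavy* if its $M$-mass is at least $1/(8C_1)$.

At least two of the subcubes are heavy. Indeed, the light subcubes together carry at most $1/8$ of $M_{x,1}$, and so does $B(x,R(x)/2)$. If at most one subcube were heavy, mass $3/4$ would lie in a closed ball of radius $R(x)/10$ centered at distance at least $R(x)/2$ from $x$. By (A2), this contradicts $x\in G$.

The smallest common ancestor of two heavy subcubes has two heavy children. Call a cube with this property a *fork*, and assign this fork to $x$. Its side is comparable to $R(x)$, and its distance from $x$ is at most $CR(x)$.

In one grid, the heavy cubes in any finite range of generations form a finite forest. Its leaves are disjoint, so there are at most $8C_1n$ of them. The number of branching vertices is at most the number of leaves. Hence there are at most $Cn$ forks in all.

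Points assigned to a fork of side $s$ lie in a ball of radius $Cs$ and satisfy $R(x)\ge cs$. Divide that ball into $C$ pieces of diameter less than $cs/2$. A piece containing an assigned point $x$ lies in $B(x,R(x)/2)$, and so has mass less than $\sqrt\eta$. Summing over forks and dividing by $n$ proves the lemma. ∎

### 3. Continuation over many spacings

Call $x$ *clean* if
$$
M\{y\notin G:\ |y-x|\le L^2R(x),\ R(y)\ge L^{-2}R(x)\}\le\varepsilon .
$$
Fix $y$. Every $x$ satisfying the two inequalities inside the braces obeys $|x-y|\le L^4R(y)$ and $R(x)\ge R(y)/(2L^2)$. These points can be covered by $CL^{6d}$ sets of diameter less than $R(y)/(2L^2)$, each containing such an $x$. Each set has mass at most one. Fubini's theorem, Markov's inequality, and (5) give
$$
\mu\{x\text{ is not clean}\}\le CL^{6d}\varepsilon.\tag{B3}
$$

**Lemma B3.** *Let $x$ be clean and not void, and use coordinates with $x=0$ and $R(x)=1$. There is $q\in\mathcal Q$ with $\sup_{B(0,1)}|q|\asymp1$ such that*
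$$
\Big|\int\varphi\,d(M-q)\Big|\le L^C\eta\operatorname{Lip}\varphi\tag{B4}
$$
*for every Lipschitz $\varphi$ vanishing outside $B(0,3L)$.*

*Proof.* On $B(0,1-\delta)$ we have $R\ge\delta$. Cleanliness and Lemma B1 therefore show that $0$ is regular. Put $q=q_0$.

Join $0$ to $y\in B(0,3L)$ along a segment by points $y_0=0,\dots,y_J=y$, with steps at most $L^{-2}$ and $J\le4L^3$. We prove by induction that $y_i$ is regular and that
$$
\sup_{B(0,7L)}|q_{y_i}-q|\le iL^{d+5}\eta\le1.\tag{B5}
$$

Assume this for $i$, and write $\rho_i=R(y_i)$. Since $\rho_i\le3L+1$, the ball $B(y_i,\rho_i)$ lies in $B(0,7L)$, where $|q_{y_i}|\le CL^2$. By (B1),
$$
\rho_i\ge cL^{-2/d}\ge c/L .
$$
The next step is therefore shorter than $\rho_i/8$, and $7\rho_i/8\le\rho_{i+1}\le9\rho_i/8$.

The ball $B_i=B(y_i,\rho_i/4)$ lies in $B(y_{i+1},\rho_{i+1}/2)$. By (B1) and (A4), its mass is at least $c$. Thus $y_{i+1}$ is not void.

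Every $w\in B(y_{i+1},(1-\delta)\rho_{i+1})$ satisfies $|w|\le L^2$ and $R(w)\ge\delta\rho_{i+1}\ge L^{-2}$. Since $0$ is clean, Lemma B1 shows that $y_{i+1}$ is regular.

Comparing the two approximations gives $\|q_{y_{i+1}}-q_{y_i}\|_{B_i}\le C\eta$. By (A4), their difference is at most $CL^d\eta$ on $B_i$, and at most $CL^{d+4}\eta$ on $B(0,7L)$. This completes the induction.

Equations (B1), (B5), and (A4) now give $\|M-q\|_{B(y,L^{-2})}\le L^C\eta$ for every $y\in B(0,3L)$. A Lipschitz partition of unity subordinate to $CL^{3d}$ such balls proves (B4). ∎

### 4. Most points see a constant density

Call $x'$ *uniform* if, for some $\ell>0$, the image $M'$ of $M$ under $y\mapsto(y-x')/\ell$ satisfies
$$
\|M'-\mathrm{Leb}\|_{B(0,K)}<K^{-4d-3}.\tag{B6}
$$
The uniform points form an open set.

**Proposition B4.** *The nonuniform points have $\mu$-measure at most $C/K$.*

*Proof.* Take $x$, $q$, and the coordinates of Lemma B3. Put $H=\sup_{B(0,3L)}|q|$. Then $c\le H\le CL^2$, and $|\nabla q|\le CH/L$ on $B(0,3L)$. By (A4) and (B4),
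$$
M(B(0,L))\ge cHL^d.\tag{B7}
$$

Let $\chi$ be a cutoff equal to one on $\bar B(0,L)$ and zero outside $B(0,2L)$, with $0\le\chi\le1$ and Lipschitz constant $1/L$. Let $g$ equal one on $(-\infty,1]$, zero on $[2,\infty)$, and be linear in between. The function $\chi\,g(L^{1/2}q/H)$ has Lipschitz constant at most $C$. Testing (B4) with it gives
$$
M\big(\bar B(0,L)\cap\{q\le HL^{-1/2}\}\big)\le CHL^{d-1/2}.\tag{B8}
$$

Every other point $x'\in\bar B(0,L)$ is uniform. To see this, take $\ell=q(x')^{-1/d}$, so that $c/L\le\ell\le CL^{1/4}$. The image of $q$ has density $q(x'+\ell v)/q(x')$. For $|v|\le K$, this differs from one by at most $CKL^{-1/4}$. By (B4), the left side of (B6) is at most
$$
CK^{d+1}L^{-1/4}+L^C\eta\le CK^{-4d-4},
$$
which proves (B6) for large $K$.

By (B7) and (B8), every clean nonvoid point is thus the center of a closed ball in which the nonuniform points carry a fraction at most $CL^{-1/2}$ of the mass. The Besicovitch covering theorem [16, Theorem 2.7] covers any bounded set of these centers by countably many of the balls, with overlap bounded in terms of $d$. Hence the points that are clean, nonvoid, and nonuniform have $\mu$-measure at most $CL^{-1/2}$.

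Adding the exceptional sets from (5), Lemma B2, and (B3) proves the proposition. ∎

## APPENDIX C: POISSON APPROXIMATION AND PROOF OF THEOREM 2

The function $(u_1\cdot u_2)^2$ is 3-Lipschitz on the shape space and has mean $1/d$ under $\pi_k$. This gives the lower bound in (1).

For the upper bound, assume $a\le\varepsilon^5$ with $\varepsilon$ small. Condition on $\lambda_1=x'$, where $x'$ is uniform, and rescale as in (B6). This does not change $S_k$. The other $n$ levels are independent with law $M'/n$.

Let $V$ be the union of the cubes of a grid of side $1/K$ that meet $B(0,K^{1/4})$. There are at most $CK^{2d}$ of them. Approximate the indicator of each cube $Q$ from above and below by Lipschitz functions with boundary layer $w=K^{-2d-1}$. By (B6),
$$
|M'(Q)-\mathrm{Leb}(Q)|\le Cw+K^{-4d-2}/w\le CK^{-2d-1}.
$$
These errors sum to at most $C/K$. In particular, $M'(V)\le CK^{d/4}$. Equation (B6) also gives $n\ge cK^d$.

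Le Cam's inequality [17] bounds the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ by $np^2$. Apply it to the number of levels in $V$. Given that number, the cube counts are multinomial. The vector of counts is therefore within
$$
M'(V)^2/n\le CK^{-d/2}\le C/K
$$
of a vector of independent Poisson variables with means $M'(Q)$. Replacing these means by $\mathrm{Leb}(Q)$ costs at most another $C/K$.

We can thus couple the levels to a unit-intensity Poisson process so that all cube counts agree with probability at least $1-C/K$. On that event, the points of the two configurations in $V$ can be paired within distance $\sqrt d/K$.

Let $0=s_0<s_1<s_2<\cdots$ be the distances of the Poisson points from the origin. Each of the first $k+1$ gaps has a bounded density. With probability at least $1-C_{d,k}K^{-1/2}$, we therefore have
$$
s_{j+1}-s_j\ge K^{-1/2}\quad(0\le j\le k),\qquad s_{k+1}<K^{1/4}.
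$$
When both events occur, the pairing matches the first $k$ neighbors in the correct order. All their distances from the origin are at least $K^{-1/2}/2$, so the two shapes differ by at most $C_{d,k}K^{-1/2}$.

The shape space is bounded. Averaging over $\lambda_1$ and using Proposition B4 gives
$$
W(\operatorname{Law}(S_k),\pi_k)\le C_{d,k}K^{-1/2}=C_{d,k}\,\varepsilon^{\beta/2}.
$$
Letting $\varepsilon\downarrow a^{1/5}$ proves (1), with $c_d=\beta/10$, whenever $a$ is below a constant depending only on $d$. Enlarging $C_{d,k}$ covers the remaining values of $a$. ∎

## REFERENCES

[1] R. Grobe, F. Haake, and H.-J. Sommers, Phys. Rev. Lett. **61**, 1899 (1988).

[2] L. Sá, P. Ribeiro, and T. Prosen, *Complex spacing ratios: A signature of dissipative quantum chaos*, Phys. Rev. X **10**, 021019 (2020), arXiv:1910.12784.

[3] L. Sá, P. Ribeiro, and S. Denisov, *What we talk about when we talk about dissipative quantum chaos*, arXiv:2605.21628.

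[4] I. G. Dusa and T. Wettig, *Approximation formula for complex spacing ratios in the Ginibre ensemble*, arXiv:2201.05104.

[5] G. Akemann, G. Angermann, N. Aygün, A. Mielke, P. Päßler, C. Raitzig, and T. Winkler, *Three non-Hermitian random matrix universality classes of complex edge statistics: Spacing ratios and distributions*, arXiv:2603.28457.

[6] K. Kawabata, *Exact probability distributions of complex spacing ratios in non-Hermitian random matrices*, arXiv:2609.35230.

[7] M. D. Penrose and J. E. Yukich, *Weak laws of large numbers in geometric probability*, Ann. Appl. Probab. **13**, 277 (2003); *Limit theory for point processes in manifolds*, arXiv:1104.0914.

[8] M. Díaz, A. J. Quiroz, and M. Velasco, *Local angles and dimension estimation from data on manifolds*, arXiv:1805.01577.

[9] E. Thordsen and E. Schubert, *ABID: Angle based intrinsic dimensionality*, arXiv:2006.12880.

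[10] *Complex-plane resonance statistics reveal hidden time-reversal symmetry breaking in open chaotic systems*, arXiv:2612.37557.

[11] E. Kaufmann and R.-D. Reiss, *On conditional distributions of nearest neighbors*, J. Multivariate Anal. **42**, 67 (1992).

[12] L. R. Welch, IEEE Trans. Inf. Theory **20**, 397 (1974).

[13] P. Mattila, Adv. Math. **115**, 1 (1995); P. Mattila and D. Preiss, J. London Math. Soc. **52**, 482 (1995).

[14] B. Kirchheim and D. Preiss, *Uniformly distributed measures in Euclidean spaces*, Math. Scand. **90**, 152 (2002).

[15] I. Benjamini and O. Schramm, *Recurrence of distributional limits of finite planar graphs*, Electron. J. Probab. **6**, no. 23 (2001).

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press, 1995).

[17] L. Le Cam, Pacific J. Math. **10**, 1181 (1960).
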